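# Width-Independent Convex Learning under Data Poisoning Lies Strictly Between Statistical and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which convex learning problems can be solved when an attacker reads the whole training set and then moves the examples by $\alpha$ on average. The model has any number $m$ of blocks, each in a symmetric convex set $\mathcal W$. The loss is convex, Lipschitz in the average of an arbitrary norm over the blocks, and Lipschitz in the example. For $n\ge 1/\alpha$ samples, we show that the minimax excess risk, in the worst case over the width $m$ and the loss, equals $\min_t\{\alpha t+\mathfrak M_t\}$ up to universal constants. Here $\mathfrak M_t$ is a complexity measure defined by reversible Markov chains in $\mathcal W$, and it lies between Rademacher complexity and online regret. Both gaps are real. Some problems are learnable uniformly in the width, even with adaptive outliers, but not under arbitrarily small clean-label perturbations. Others tolerate such perturbations although they are not online learnable. The optimal learner is not claimed to be efficient, and the lower bound uses widths exponential in $n$.

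## 1. Introduction

Training data often come from sources that the learner does not control. An attacker who holds the data can inspect all of it and change each example slightly, leaving no outliers to remove. It is natural to ask when learning survives such an attack.

Wang, Mianjy & Arora (2021) study this question under a total perturbation budget (regime A) and a per-sample budget (regime B). They show that the regret analysis of SGD absorbs the perturbations, first for convex losses and then for two-layer networks. Their work leaves two points open. The regret argument needs each clean sample to be independent of the current iterate, which can fail when the attack is computed from the whole training set, as in their experiments. Also, their clean-label guarantees for networks tolerate less poisoning as the width grows.

These points raise a basic question. *What property of a learning problem allows robustness at every width against an attacker who sees all the data?* Their analysis suggests online learnability. For weaker attackers, ordinary statistical learnability is enough. We answer the question for convex Lipschitz losses, and the answer is neither of these. Our contributions are as follows.

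1. We define the *reversible complexity* $\mathfrak M_t$ of a symmetric convex set under a norm. For $n\ge1/\alpha$, the minimax excess risk, in the worst case over widths and losses, is $\Theta(\min_t\{\alpha t+\mathfrak M_t\})$ in both regimes (Theorem 3.1). The constants are the same for every set and every norm.

2. We give a family of problems with Rademacher complexity $O(\sqrt{\log n/n})$. It is learnable at every width under oblivious perturbations and under adaptive outliers. Yet for every $\alpha>0$ and every $n$, a clean-label attack forces constant excess risk on some member at some width (Theorem 3.3).

3. We show that sequences of bounded variation under the supremum norm can be learned with excess risk $O(\alpha^{1/4}+n^{-1/3})$, at every length and width. This family is not online learnable (Theorem 3.4).

Our lower bounds concern worst-case convex losses. They do not apply to the particular loss of a two-layer network.

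### 1.1. Related work

**Robust convex learning.** Diakonikolas et al. (2019) and Gao et al. (2025) study attackers who replace a fraction of the sample. Their guarantees are Euclidean and need a sample size that grows with the dimension. So does uniform convergence, and empirical risk minimization can fail on smaller samples (Shalev-Shwartz et al., 2010; Feldman, 2016; Carmon et al., 2024). From the lower bounds of Shalev-Shwartz et al. and Feldman we borrow the idea of a direction that the population penalizes and the sample does not. For online convex learning, the optimal regret in general norms is governed by martingales (Srebro et al., 2011). We know of no earlier characterization of this kind for poisoning.

**Adaptive and oblivious attackers.** Blanc & Valiant (2025) show that the two are equivalent if the sample size may grow polynomially, with a polylogarithmic dependence on the size of the example space. Canonne et al. (2023) separate them quantitatively for mean testing. Lechner et al. (2025) separate them qualitatively for distribution learning with inserted points. Theorem 3.3 gives a qualitative separation for convex learning at every positive budget.

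**Markov chains in normed spaces.** The quantity $\mathfrak M_t$ is a variant of the Markov cotype of Ball (1992). Our upper bound adapts the smoothing and duality in his Lipschitz extension theorem, and our comparison with martingales is in the spirit of Mendel & Naor (2014). The main new step is the converse, which turns any slowly drifting reversible chain into a poisoning attack. Theorem 3.4 was suggested by the absence of finite stationary measures for symmetric random walks by homeomorphisms of the line (Deroin et al., 2013). Proposition 2.3 uses the idea that bagging is stable (Soloff et al., 2024).

## 2. Problem setup

**Geometry and width.** A *geometry* is a compact convex set $\mathcal W=-\mathcal W\subset\mathbb R^d$ together with a norm such that $\max_{w\in\mathcal W}\|w\|=1$. Let $\mathcal G$ be the unit ball of the dual norm. The model class of width $m$ is the geometry
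$$\mathcal W^m,\qquad \|(w_1,\dots,w_m)\|=\frac1m\sum_{j=1}^m\|w_j\|.$$
For the Euclidean ball this is, after rescaling, the shape of the parameter set in Wang et al. (2021), where each neuron stays near its initialization.

**Learning problem.** A problem of width $m$ consists of a metric space $(\mathcal X,\rho)$ of examples and a loss $\ell:\mathcal W^m\times\mathcal X\to\mathbb R$. The loss is convex and 1-Lipschitz in $w$, and 1-Lipschitz in $x$. We take $\mathcal X$ finite to avoid measurability issues. No bound depends on its size. The population risk under a distribution $\mathcal D$ is $F(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w;x)$.

**Poisoning regimes.** The attacker knows $\mathcal D$, sees an i.i.d. sample $x_1,\dots,x_n$, and gives the learner $\tilde x_1,\dots,\tilde x_n$. The constraint is
$$\text{regime A: }\ \sum_{i}\rho(x_i,\tilde x_i)\le\alpha n,\qquad\qquad \text{regime B: }\ \max_i\rho(x_i,\tilde x_i)\le\alpha .$$
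The learner knows $\ell$ and $\alpha$, may be randomized, and outputs $\hat w\in\mathcal W^m$. The *width-independent minimax risk* is
$$\mathcal E^A_n(\alpha)=\sup_{m,\mathcal X,\ell}\ \inf_{\text{learner}}\ \sup_{\mathcal D,\ \text{attack}}\ \mathbb E F(\hat w)-\min F,$$
and $\mathcal E^B_n(\alpha)\le\mathcal E^A_n(\alpha)$ is defined likewise. The supremum over $m$ is essential. At a fixed width, uniform convergence gives excess risk $O(\alpha)$ as $n\to\infty$.

**Complexity measures.** With independent uniform signs $\epsilon_s$, the Rademacher complexity is
$$\mathfrak R_t=\sup_{g_1,\dots,g_t\in\mathcal G}\frac1t\,\mathbb E\max_{w\in\mathcal W}\Big\langle\sum_{s=1}^t\epsilon_sg_s,w\Big\rangle .$$
Let $\mathfrak V_t$ be the minimax regret, divided by $t$, of $t$ rounds of online linear optimization over $\mathcal W$ with gain vectors in $\mathcal G$. A pair $(Y,Y')$ is *exchangeable* if it has the same law as $(Y',Y)$. All pairs in this paper are finitely supported, and $t$ is always a positive integer.

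**Definition 2.1** (Reversible complexity)**.** An exchangeable pair $(Y,Y')$ with values in $\mathcal W$ is *$t$-admissible* if $t\,\mathbb E[Y'-Y\mid Y]\in\mathcal W$ almost surely. We set
$$\mathfrak M_t=\sup\{\mathbb E\|Y-Y'\|:(Y,Y')\text{ is $t$-admissible}\}.$$

Thus $\mathfrak M_t$ is the largest mean step of a stationary reversible chain in $\mathcal W$ whose drift is at most $1/t$. It lies between the two classical measures.

**Proposition 2.2.** For every geometry and every $t$, we have $\mathfrak R_t/4\le\mathfrak M_t\le5\mathfrak V_t$.

For comparison, Rademacher complexity alone suffices against two weaker attackers.

**Proposition 2.3.** For every problem of every width, there are learners with the following expected excess risks.

(a) $4\sqrt{\mathfrak R_n}+2\alpha$, if each example is moved by at most $\alpha$ by a fixed, possibly random, rule applied to it independently (*oblivious perturbations*).

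(b) $4\sqrt{\mathfrak R_k}+2\alpha k$ for any chosen $k\le n$, if the attacker sees the sample and replaces at most $\alpha n$ examples arbitrarily (*adaptive outliers*).

## 3. Main results

Define
$$\Lambda(\alpha)=\min_{t\ge1}\{\alpha t+\mathfrak M_t\}.$$

**Theorem 3.1** (Regimes A and B)**.** For every geometry, every $n\ge1$ and every $\alpha\in(0,1]$,
$$10^{-5}\Lambda(\alpha)\le\mathcal E^B_n(\alpha)\le\mathcal E^A_n(\alpha)\le\min_{t\le n}\{4\alpha t+12\,\mathfrak M_t\}.$$
If $n\ge1/\alpha$, both risks lie between $10^{-5}\Lambda(\alpha)$ and $12\Lambda(\alpha)$.

So beyond $1/\alpha$ samples, more data improve the width-independent risk by at most a constant factor. In that range the two regimes are equally harmful. The attack behind the lower bound leaves the labels unchanged.

When $\mathfrak R_t$ and $\mathfrak V_t$ have the same order, Proposition 2.2 determines the rate. The standard orders (Nemirovski & Yudin, 1983; Srebro et al., 2011) give the following examples, each ball carrying its own norm. Constants in the first row depend on $p$.

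| Geometry | Order of $\mathfrak R_t$ and $\mathfrak V_t$ for $t\le1/\alpha$ | Order of $\Lambda(\alpha)$ |
|---|---|---|
| $\ell_p$ ball, $1<p<\infty$, $d\ge1/\alpha$ | $t^{-1/q}$, where $q=\max\{p,2\}$ | $\alpha^{1/(q+1)}$ |
| $\ell_1$ ball | $\min\{1,\sqrt{\ln(2d)/t}\}$ | $\min\{1,(\alpha\ln 2d)^{1/3}\}$ |

We now turn to learnability. For a family of geometries, take all suprema over its members. The family is

- *statistically learnable* if $\sup\mathcal E^A_n(0)\to0$;
- *robustly learnable* if for every $\epsilon>0$ there are $n$ and $\alpha>0$ with $\sup\mathcal E^A_n(\alpha)\le\epsilon$;
- *online learnable* if $\sup\mathfrak V_t\to0$.

**Corollary 3.2.** A family is robustly learnable if and only if $\sup\mathfrak M_t\to0$. The same holds with regime B in place of regime A.

Hence online learnability implies robust learnability, which implies statistical learnability. The next two theorems show that neither implication can be reversed.

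**Theorem 3.3** (Statistically but not robustly learnable)**.** For every $t$ there is a geometry such that
$$\mathfrak R_n\le\sqrt{2\ln(68n^4)/n}\ \text{ for all }n,\qquad\text{and}\qquad \mathfrak M_t\ge1/6.$$
For this geometry, $\mathcal E^B_n(\alpha)\ge10^{-6}$ for all $n$ and all $\alpha\in[1/t,1]$.

By Proposition 2.3, this family tolerates oblivious perturbations and adaptive outliers, uniformly in $t$ and in the width. It fails only when the attacker can both see the whole sample and touch many of its points.

**Theorem 3.4** (Robustly but not online learnable)**.** Let $\mathcal W=\{w\in\mathbb R^d:\sum_{i=1}^d|w_i-w_{i-1}|\le1\}$, where $w_0=0$, with the norm $\|\cdot\|_\infty$. For all $d,t,n$ and $\alpha\in(0,1]$,
$$\mathfrak M_t\le6t^{-1/3}\qquad\text{and}\qquad\mathcal E^A_n(\alpha)=O(\alpha^{1/4}+n^{-1/3}),$$
with a universal constant. On the other hand, $\mathfrak V_t\ge1/2$ whenever $d\ge2^t$.

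## 4. Proof sketch

Both halves of Theorem 3.1 concern rules $\varphi$ that assign an approximate minimizer to each convex function and assign nearby points to nearby functions. Applied to the empirical risk, such a rule is a robust learner. By the minimax theorem, it suffices to build $\varphi$ for one random pair of nearby functions. That pair defines a reversible chain, and we average the exact minimizers over about $t$ steps of it. Averaging costs about $\alpha t$ in accuracy and leaves an instability of about $\mathfrak M_t$.

For the lower bound, we first show that every robust learner contains such a rule. Each label asks the model to be invariant under a random translation of its blocks. The attacker hides its perturbation in a coordinate that the $n$ observed translations preserve and a fresh translation randomizes. By symmetry, the learner must treat blocks with equal inputs equally, so it pays for any instability at test time.

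It remains to find functions on which no rule is both accurate and stable. We run a nearly extremal chain for $\mathfrak M_t$ along a 3-regular tree. At each vertex this gives a linear functional that is large at the states of all nearby vertices, but has small mean on the output of any stable rule.

## 5. Conclusion

For convex Lipschitz losses, width-independent robustness to poisoning is a separate notion of learnability, measured by reversible Markov chains. Our learner solves a convex program of exponential size, and our lower bound uses width exponential in $n$. We do not know whether either can be made polynomial in general. The exact exponent in Theorem 3.4 is also open, as is a characterization for budgets measured on gradients.

## A. Proofs of theorems

For an exchangeable pair $(Z,Z')$ and a vector-valued map $v$ on its support, write
$$Pv(z)=\mathbb E[v(Z')\mid Z=z],\qquad \Delta(v)=\mathbb E\|v(Z)-v(Z')\|.$$
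The operator $P$ is self-adjoint for the law of $Z$. We use two averaging operators,
$$A_t=\frac1t\sum_{s=0}^{t-1}P^s,\qquad Q_t=\big(I+t(I-P)\big)^{-1}=\frac1{t+1}\sum_{s\ge0}\Big(\frac t{t+1}\Big)^sP^s .$$
They satisfy
$$t(P-I)A_t=P^t-I,\qquad t(P-I)Q_t=Q_t-I.\tag{1}$$
Since $\mathcal W$ is convex, the drift condition in Definition 2.1 may be checked by conditioning on any random variable that determines $Y$.

### A.1. Proofs of Section 2

We begin with three elementary properties.

**Lemma A.1.** (i) $\mathfrak M_t$ is non-increasing in $t$, and $1\le\mathfrak M_1\le2$. (ii) Neither $\mathfrak M_t$ nor $\mathfrak R_t$ increases when $\mathcal W$ is replaced by $\mathcal W^m$. (iii) If the map $w$ takes values in $\mathcal W$, then $\Delta(A_tw)\le2\mathfrak M_t$ and $\Delta(Q_tw)\le2\mathfrak M_t$.

*Proof of Lemma A.1.* (i) Monotonicity holds because $\mathcal W$ is convex and contains $0$. The diameter of $\mathcal W$ is 2. Two independent random signs times a unit vector of $\mathcal W$ form a 1-admissible pair with mean distance 1.

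(ii) Each block of an admissible pair is admissible. The dual unit ball for $\mathcal W^m$ consists of the maps $w\mapsto\frac1m\sum_j\langle g_j,w_j\rangle$ with $g_j\in\mathcal G$, so the maximum in $\mathfrak R_t$ splits over the blocks.

(iii) Let $v=A_tw$ or $v=Q_tw$. By (1), $t(Pv-v)\in2\mathcal W$. Hence $(v(Z)/2,v(Z')/2)$ is $t$-admissible. □

*Proof of Proposition 2.2.* Fix $g_1,\dots,g_t\in\mathcal G$. Let $Z$ be uniform on $\{\pm1\}^t$, and obtain $Z'$ by resampling a uniformly chosen coordinate $J$. Let $w(z)$ maximize $\langle\sum_sz_sg_s,\cdot\rangle$ over $\mathcal W$, and put $v=Q_tw$. Each coordinate function is an eigenfunction of $P$ with eigenvalue $1-1/t$, and so of $Q_t$ with eigenvalue $1/2$. Therefore
$$2\mathfrak M_t\ge\Delta(v)\ge\mathbb E\Big\langle\frac{Z_J-Z'_J}2g_J,\,v(Z)-v(Z')\Big\rangle=\frac1t\mathbb E\Big\langle\sum_sZ_sg_s,v(Z)\Big\rangle=\frac1{2t}\mathbb E\Big\langle\sum_sZ_sg_s,w(Z)\Big\rangle .$$
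This proves the first inequality.

For the second, extend a $t$-admissible pair to a stationary Markov chain $Y_0,\dots,Y_t$. Put $D_s=\mathbb E[Y_{s+1}-Y_s\mid Y_s]$ and $d_s=Y_s-Y_{s-1}-D_{s-1}$. The $d_s$ are martingale differences, and
$$N:=Y_0+\sum_{s=1}^td_s=Y_t-\sum_{s<t}D_s\in2\mathcal W.$$
Choose $g_s\in\mathcal G$, as a function of $d_s$, with $\langle g_s,d_s\rangle=\|d_s\|$. In round $s$, play the gain vector $\frac12(g_s-\mathbb E[g_s\mid Y_{s-1}])\in\mathcal G$. Every online learner has expected gain $0$. By orthogonality of martingale differences, the comparator $N/2$ has expected gain $\frac t4\mathbb E\|d_1\|$. Hence $\mathbb E\|Y_1-Y_0\|\le4\mathfrak V_t+1/t$. A single round with a random sign shows that $\mathfrak V_t\ge1/t$. □

*Proof of Proposition 2.3.* First consider a clean sample $S$ with empirical risk $F_S$. Let $\delta=\sqrt{\mathfrak R_n}\in(0,1]$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli($\delta$) variables. Let $w_\xi$ minimize $\sum_{i:\xi_i=0}\ell(\cdot;x_i)$, with ties broken as a function of this sum. The learner outputs $\hat w=\mathbb E_\xi w_\xi$. Each loss varies by at most 2, so convexity gives $F_S(\hat w)\le\min F_S+2\delta$.

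The point $\hat w^i=\mathbb E_\xi[w_\xi\mid\xi_i=1]$ does not depend on $x_i$, and $\hat w^i-\hat w=\mathbb E_\xi[(\xi_i-\delta)w_\xi]/\delta$. Let $g_i$ be a norming functional of this difference, and let $\xi'$ be an independent copy of $\xi$. Then
$$\frac1n\sum_i\|\hat w^i-\hat w\|\le\frac1{\delta n}\mathbb E\max_w\Big\langle\sum_i(\xi_i-\xi_i')g_i,w\Big\rangle\le\frac{\mathfrak R_n}\delta .$$
The last step conditions on the values $|\xi_i-\xi_i'|$ and uses Lemma A.1(ii). Since $\mathbb EF(\hat w^i)=\mathbb E\ell(\hat w^i;x_i)$, we get $\mathbb E[F(\hat w)-F_S(\hat w)]\le2\mathfrak R_n/\delta$. The excess risk is therefore at most $4\sqrt{\mathfrak R_n}$.

In (a), the poisoned sample is i.i.d. from a distribution whose risk is uniformly within $\alpha$ of $F$. In (b), run the learner on $k$ positions chosen at random without replacement. With probability at least $1-\alpha k$, none of them was altered. Otherwise the excess risk is at most 2. □

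### A.2. Proofs of Section 3

#### A.2.1. Proof of Theorem 3.1

For a function $f$ and a rule $\varphi$ that maps functions to points, write $e_\varphi(f)=f(\varphi(f))-\min f$. The first lemma constructs a rule that is accurate and stable.

**Lemma A.2.** Let $\mathcal F$ be a finite set of continuous convex functions on $\mathcal W^m$. Call $f,f'\in\mathcal F$ *neighbors* if
$$(f-f')(w)-(f-f')(w')\le2\alpha+\tfrac2t\|w-w'\|\quad\text{for all }w,w'.$$
There is a rule $\varphi:\mathcal F\to\mathcal W^m$ such that all neighbors satisfy
$$e_\varphi(f)+e_\varphi(f')+\|\varphi(f)-\varphi(f')\|\le\kappa:=2\alpha t+6\mathfrak M_t .$$

*Proof of Lemma A.2.* The left side is convex and continuous in $\varphi$, which ranges over a compact convex set. By the minimax theorem, it suffices to find, for each distribution on pairs of neighbors, a rule that satisfies the bound in expectation. Both the relation and the left side are symmetric, so we may assume that the random pair $(Z,Z')$ is exchangeable.

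Let $w(f)$ minimize $f$, and put $\varphi=Q_tw$ on the support of $Z$. By Lemma A.1, $\Delta(\varphi)\le2\mathfrak M_t$. Exchangeability gives
$$\mathbb EZ(\varphi(Z'))-\mathbb EZ(\varphi(Z))=\tfrac12\mathbb E\big[(Z-Z')(\varphi(Z'))-(Z-Z')(\varphi(Z))\big]\le\alpha+\Delta(\varphi)/t .$$
Let $e=\mathbb Ee_\varphi(Z)$. Since $(1+t)\varphi=w+tP\varphi$, convexity yields
$$(1+t)e\le t\,\mathbb E[Z(\varphi(Z'))-\min Z]\le te+\alpha t+\Delta(\varphi).$$
Thus $2e+\Delta(\varphi)\le2\alpha t+3\Delta(\varphi)\le\kappa$. □

The next lemma shows that no learner can do much better than the best such rule.

**Lemma A.3.** Let $(Z,Z')$ be an exchangeable pair of convex 1-Lipschitz functions on $\mathcal W^k$ with $\sup|Z-Z'|\le\alpha$ almost surely. Then, for every $n$,
$$\mathcal E^B_n(\alpha)\ge\frac16\min_\varphi\big\{\mathbb Ee_\varphi(Z)+\Delta(\varphi)\big\}.$$

*Proof of Lemma A.3.* On a fixed support, the right side is continuous in the law of the pair. We may therefore assume that all probabilities are rational. Let $\mathcal F$ be the support of $Z$. Let $\tilde Z$ equal $Z$ or $Z'$ according to an independent fair coin. Choose an integer $q\ge2$ and maps $z:\mathbb Z_q\to\mathcal F$ and $\tilde z:\mathbb Z_q^2\to\mathcal F$ such that:

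- for uniform $a$, the function $z(a)$ has the law of $Z$;
- for each $a$ and uniform $c$, the function $\tilde z(a,c)$ has the law of $\tilde Z$ given $Z=z(a)$.

*The problem.* Let $\Omega=\mathbb Z_q\times\mathbb Z_q^{n+1}$. A model is $w=(w_\omega)_{\omega\in\Omega}$ with $w_\omega\in\mathcal W^k$, so the width is $kq^{n+2}$. An example consists of an input $U\in\mathcal F^\Omega$ and a label $\pi$, which is a permutation of $\Omega$. Set
$$\ell(w;U,\pi)=\frac1{3|\Omega|}\sum_{\omega\in\Omega}\Big(U_\omega(w_\omega)+\|w_{\pi(\omega)}-w_\omega\|\Big),$$
$$\rho\big((U,\pi),(U',\pi')\big)=\max_\omega\sup|U_\omega-U'_\omega|+\mathbb 1[\pi\ne\pi'] .$$
This loss is convex in $w$ and 1-Lipschitz in each argument.

*Symmetry.* A permutation $\sigma$ of $\Omega$ acts by $(\sigma w)_\omega=w_{\sigma^{-1}\omega}$ and $\sigma(U,\pi)=(U\circ\sigma^{-1},\sigma\pi\sigma^{-1})$. This action preserves $\ell$ and $\rho$. Replace a given learner $\mathcal A$ by $S\mapsto\mathbb E\,\sigma^{-1}\mathcal A(\sigma S)$, averaging over a uniform $\sigma$ and over the learner's coins. By Jensen's inequality, its worst-case excess risk does not increase. So we may assume that $\mathcal A$ is deterministic and that $\mathcal A(\sigma S)=\sigma\mathcal A(S)$.

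*The distribution.* The clean input is always $U_{(a,b)}=z(a)$. The label is the translation $(a,b)\mapsto(a,b+v)$, with $v$ uniform on $\mathbb Z_q^{n+1}$. Taking $w_{(a,b)}$ to be a fixed minimizer of $z(a)$ shows that $3\min F\le\mathbb E\min Z$.

*The attack.* Given the labels $v_1,\dots,v_n$, lift them to $\mathbb Z^{n+1}$. Choose an integer vector orthogonal to all the lifts whose entries have greatest common divisor 1. It defines a surjective homomorphism $\lambda:\mathbb Z_q^{n+1}\to\mathbb Z_q$ with $\lambda(v_i)=0$ for all $i$. Replace every input by
$$\tilde U_{(a,b)}=\tilde z(a,\lambda(b)),$$
and keep the labels. Each example moves by at most $\alpha$.

*The output.* The group $H$ generated by $v_1,\dots,v_n$ acts freely on $\Omega$ by translations, and $\tilde U$ is constant on its orbits. Suppose that $\tilde U_\omega=\tilde U_{\omega'}$. If the two points share an orbit, let $\sigma$ translate that orbit so that $\omega\mapsto\omega'$. Otherwise let $\sigma$ exchange $\omega+h$ with $\omega'+h$ for every $h\in H$. In both cases, let $\sigma$ fix all other points.

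This $\sigma$ commutes with $H$ and preserves $\tilde U$. It therefore fixes the poisoned sample, and hence the output. It follows that $\hat w_\omega=\varphi(\tilde U_\omega)$ for some rule $\varphi$, which may depend on the sample.

*The risk.* For a uniform $b$ and a fresh label $v$, the values $\lambda(b)$ and $\lambda(b+v)$ are independent and uniform. Let $\tilde Z_1,\tilde Z_2$ be conditionally independent copies of $\tilde Z$ given $Z$. For every sample,
$$3\big(F(\hat w)-\min F\big)\ge\mathbb E\big[Z(\varphi(\tilde Z_1))-\min Z\big]+\mathbb E\|\varphi(\tilde Z_1)-\varphi(\tilde Z_2)\|\ge\tfrac12\mathbb Ee_\varphi(Z)+\tfrac12\Delta(\varphi).$$
In the last step, both integrands are nonnegative. We restrict the first to the event that its coin selects $Z$, and the second to the event that the two coins differ. □

To build a hard pair, we need to know that $\mathfrak M_t$ never decays faster than $t^{-1/2}$.

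**Lemma A.4.** For all $s,t\ge1$, we have $\mathfrak M_s\le(1+6\sqrt{t/s})\,\mathfrak M_t$. In particular, $\mathfrak M_t>0$.

*Proof of Lemma A.4.* For $s\ge t$ this follows from monotonicity. For $s<t$ it suffices to prove $\mathfrak M_s\le3j\,\mathfrak M_{j^2s}$ for integers $j\ge2$, and then take $j=\lceil\sqrt{t/s}\rceil$.

Let $(Y,Y')$ be $s$-admissible. Put $D=\mathbb E[Y'-Y\mid Y]$ and $D'=\mathbb E[Y-Y'\mid Y']$, both in $\mathcal W/s$. Join $Y$ to $Y'$ by the cubic
$$p(x)=(1-x)Y+xY'-x(1-x)^2D-x^2(1-x)D',\qquad x\in[0,1].$$
It takes values in $3\mathcal W$, and exchanging $Y$ with $Y'$ turns $p(x)$ into $p(1-x)$. Let $p_i=p(i/j)$, and let $K$ be independent and uniform on $\{0,\dots,j-1\}$. The pair $(p_K,p_{K+1})$ is exchangeable. By the triangle inequality, its mean distance is at least $\mathbb E\|Y-Y'\|/j$.

By the same symmetry, the law of this pair is unchanged if, whenever $K>0$, we replace $p_{K+1}$ by $p_{K\pm1}$ with a fair sign. We compute the drift in this form. Given $K=0$ and $Y$, it equals
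$$j^{-2}\big((2-1/j)D-(1-1/j)\,\mathbb E[D'\mid Y]\big).$$
Given $K=i>0$ and $(Y,Y')$, with $x=i/j$, it equals
$$\frac{p''(x)}{2j^2}=j^{-2}\big((2-3x)D+(3x-1)D'\big).$$
Both lie in $3\mathcal W/(j^2s)$. Hence $(p_K/3,p_{K+1}/3)$ is $j^2s$-admissible. □

We can now convert an admissible pair of points into a hard pair of functions.

**Lemma A.5.** For every $t$ and every $\alpha>0$, there are $k$ and a pair $(Z,Z')$ as in Lemma A.3 such that every rule $\varphi$ satisfies
$$\mathbb Ee_\varphi(Z)+\Delta(\varphi)\ge\min\{\mathfrak M_t,\alpha t\}/3000 .$$

*Proof of Lemma A.5.* Write $M=\mathfrak M_t$. Take a $t$-admissible pair $(Y,Y')$ with $\mathbb E\|Y-Y'\|\ge2M/3$. Let $P$ be its operator, and let $\iota$ be the identity map on its support. Choose $g(y,y')=-g(y',y)\in\mathcal G$ with $\langle g(y,y'),y-y'\rangle=\|y-y'\|$. Put $b(y)=\mathbb E[g(Y,Y')\mid Y=y]$. For every map $v$,
$$\mathbb E\langle b(Y),v(Y)\rangle=\tfrac12\mathbb E\langle g(Y,Y'),v(Y)-v(Y')\rangle .\tag{2}$$

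*Slow decay of correlations.* Define $a_s=\mathbb E\langle b(Y),P^s\iota(Y)\rangle$. By (2), $a_0\ge M/3$. The map $w=t(P\iota-\iota)$ takes values in $\mathcal W$, and $P^s\iota-\iota=\frac stA_sw$ for $s\ge1$. Using (2), Lemma A.1(iii) and Lemma A.4,
$$|a_s-a_0|\le\frac st\mathfrak M_s\le\Big(\frac st+6\sqrt{\frac st}\Big)M\le\Big(\frac1{18}+163\frac st\Big)M .\tag{3}$$
Set $\mu=M/18$ and $\gamma=163M/t$.

*The tree.* Let $(Y_u)$ be the stationary Markov chain with kernel $P$, indexed by the vertices of the infinite 3-regular tree. By reversibility, its law is invariant under all automorphisms of the tree. Define
$$\beta_u=\frac13\sum_{u'\sim u}g(Y_u,Y_{u'})\in\mathcal G .$$
Fix a vertex $o$. Then $\mathbb E\langle\beta_o,Y_o\rangle=a_0$. If $\operatorname{dist}(u,o)=s\ge1$, two neighbors of $u$ are farther from $o$ and one is closer. The Markov property and the antisymmetry of $g$ give $\mathbb E\langle\beta_u,Y_o\rangle=(2a_s-a_{s-1})/3$. By (3),
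$$\mathbb E\langle\beta_u,Y_o\rangle\ge\mu-\gamma\operatorname{dist}(u,o)\quad\text{for every }u.\tag{4}$$

*The functions.* Take $k$ independent copies of this process, indexed by $j$. On $\mathcal W^k$, define
$$L_u(w)=\frac1k\sum_{j=1}^k\langle\beta^j_u,w_j\rangle,\qquad f_o(w)=\max_u\big(\mu-\gamma\operatorname{dist}(u,o)-L_u(w)\big)_+ .$$
Only the finitely many vertices with $\gamma\operatorname{dist}(u,o)<2$ can contribute. So $f_o$ is convex and 1-Lipschitz, and it has finitely many realizations. For adjacent $o$ and $o'$, the pair $(f_o,f_{o'})$ is exchangeable and $\sup|f_o-f_{o'}|\le\gamma$.

Evaluate $f_o$ at $(Y_o^1,\dots,Y_o^k)$. By (4) and the law of large numbers, $\eta_k:=\mathbb E\min f_o\to0$ as $k\to\infty$.

Now let $\varphi$ be any rule. The term $u=o$ gives $f_o(\varphi(f_o))\ge\mu-L_o(\varphi(f_o))$. The three edges at $o$ contribute equally to $\mathbb EL_o(\varphi(f_o))$. Applying an automorphism that exchanges $o$ and $o'$, we get
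$$\mathbb EL_o(\varphi(f_o))=\frac1{2k}\sum_j\mathbb E\big\langle g(Y^j_o,Y^j_{o'}),\varphi(f_o)_j-\varphi(f_{o'})_j\big\rangle\le\tfrac12\mathbb E\|\varphi(f_o)-\varphi(f_{o'})\| .$$
Therefore
$$\mathbb Ee_\varphi(f_o)+\mathbb E\|\varphi(f_o)-\varphi(f_{o'})\|\ge\mu-\eta_k.$$
Finally, take $(Z,Z')=(\theta f_o,\theta f_{o'})$ with $\theta=\min\{1,\alpha/\gamma\}$. This pair has lower bound $\theta(\mu-\eta_k)$. Since $\theta\mu=\min\{M/18,\alpha t/2934\}$, a large enough $k$ proves the lemma. □

*Proof of Theorem 3.1.* For the upper bound, fix $t\le n$. Apply Lemma A.2 to the set of empirical risks of all samples of size $n$. On the poisoned sample $\tilde S$, the learner outputs $\varphi(F_{\tilde S})$.

In regime A we have $\sup|F_S-F_{\tilde S}|\le\alpha$, so these two functions are neighbors. Let $S^i$ be $S$ with $x_i$ replaced by an independent copy. Then $F_S-F_{S^i}$ is $(2/n)$-Lipschitz, so these are neighbors too. The stability argument of Bousquet & Elisseeff (2002) gives
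$$\mathbb E\big[F(\varphi(F_S))-F_S(\varphi(F_S))\big]=\frac1n\sum_i\mathbb E\big[\ell(\varphi(F_{S^i});x_i)-\ell(\varphi(F_S);x_i)\big]\le\kappa .$$
Since $\mathbb E\min F_S\le\min F$,
$$\mathbb EF(\varphi(F_{\tilde S}))-\min F\le\kappa+\mathbb E\big[e_\varphi(F_S)+\|\varphi(F_{\tilde S})-\varphi(F_S)\|\big]\le2\kappa=4\alpha t+12\mathfrak M_t .$$

Suppose that $n\ge1/\alpha$. If the minimizer in $\Lambda(\alpha)$ is at most $n$, this bound is at most $12\Lambda(\alpha)$. Otherwise $\Lambda(\alpha)\ge1$, and the trivial bound 2 suffices.

For the lower bound, let $t$ be the largest integer with $\alpha t\le\mathfrak M_t$. It exists by Lemma A.1(i). Then
$$\Lambda(\alpha)\le\alpha(t+1)+\mathfrak M_{t+1}\le2\alpha(t+1)\le4\alpha t.$$
Lemmas A.3 and A.5 give $\mathcal E^B_n(\alpha)\ge\alpha t/18000\ge10^{-5}\Lambda(\alpha)$. □

*Proof of Corollary 3.2.* If $\sup\mathfrak M_t\to0$, choose $t$ large, $n=t$ and $\alpha$ small in Theorem 3.1. Conversely, monotonicity gives
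$$\Lambda(\alpha)\ge\min\{1,\mathfrak M_t\}\quad\text{whenever }\alpha t\ge1.\tag{5}$$
So if $\sup\mathfrak M_t$ does not tend to zero, the lower bound of Theorem 3.1 keeps $\sup\mathcal E^B_n(\alpha)$ above a positive constant for all $n$ and all $\alpha>0$. □

#### A.2.2. Proof of Theorem 3.3

Take a finite 3-regular graph of girth at least $8t$, which exists by Erdős & Sachs (1963). For each directed edge $(u,u')$, define the branch
$$B_{uu'}=\{x:\operatorname{dist}(x,u')<\operatorname{dist}(x,u)\le t\}.$$
Let $\mathcal B$ consist of all branches and all singletons. Let $\mathcal W$ be the $\ell_1$ ball of signed measures on the vertices, with the norm $\|w\|=\max_{B\in\mathcal B}|w(B)|$.

*Reversible complexity.* Let $(Z,Z')$ be a uniform directed edge, and let $w(u)$ be the point mass at $u$. Then $A_tw(u)$ is an average of the laws of simple random walks of fewer than $t$ steps from $u$. These walks see only a tree. By symmetry among its three directions, a walk from $u'$ ends in $B_{uu'}$ with probability at least $2/3$, and a walk from $u$ does so with probability at most $1/3$.

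Hence $\Delta(A_tw)\ge1/3$, and $\mathfrak M_t\ge1/6$ by Lemma A.1(iii). The bound on $\mathcal E^B_n$ follows from (5) and Theorem 3.1.

*Rademacher complexity.* The set $\mathcal G$ is the convex hull of the vectors $\pm\mathbb 1_B$ with $B\in\mathcal B$. By convexity, it suffices to take $g_i=\mathbb 1_{B_i}$ for $B_1,\dots,B_n\in\mathcal B$. We count the patterns $(\mathbb 1[x\in B_i])_{i\le n}$ as $x$ ranges over the vertices. Vertices that lie in a chosen singleton, or in no chosen set, give at most $n+1$ patterns.

Every other vertex $x$ lies in a chosen branch $B_{uu'}$, which we now fix. The ball of radius $2t+1$ around $u$ induces a tree. This tree contains the defining edge of every branch that meets $B_{uu'}$. It also contains every path of length at most $t+1$ from $x$, so membership of $x$ in those branches can be decided using distances in the tree.

Mark the at most $2n$ endpoints of the defining edges of the chosen branches that meet $B_{uu'}$, and consider the subtree they span. Call its marked vertices and branching points *nodes*. There are at most $4n$ nodes, and they cut the subtree into fewer than $4n$ paths. The point of the subtree nearest to $x$ is either a node $a=a'$ or an interior point of one of these paths, with ends $a,a'$. This gives at most $8n$ cases.

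Within one case, each defining edge is reached from $x$ through a fixed one of $a,a'$. So it is already determined which endpoint of that edge is closer to $x$. The remaining condition is a threshold on $\operatorname{dist}(x,a)$ or on $\operatorname{dist}(x,a')$. Each case therefore gives at most $(n+1)^2$ patterns.

In total there are at most $8n^2(n+1)^2+n+1\le34n^4$ patterns. The expected maximum of $N$ Rademacher sums of length $n$ with coefficients in $[-1,1]$ is at most $\sqrt{2n\ln N}$. Applying this to the patterns and their negatives completes the proof. □

#### A.2.3. Proof of Theorem 3.4

The proof rests on an inequality for distribution functions.

**Lemma A.6.** Continuous distribution functions $H,K$ on a compact interval satisfy
$$\tfrac13\|H-K\|_\infty^3\le\int H^2\,d(K-H)+\int K^2\,d(H-K).$$

*Proof of Lemma A.6.* We have $\int H^2dH=\int K^2dK=1/3$. Integration by parts gives $2\int HK\,dH=1-\int H^2dK$. Hence the right side equals $\int(H-K)^2dH$.

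The claim is symmetric in $H$ and $K$, so we may assume that $H(x_0)-K(x_0)=\|H-K\|_\infty=:r$. For $x\le x_0$, we have $H(x)-K(x)\ge H(x)-K(x_0)$. Restricting the integral to those $x\le x_0$ with $H(x)\ge K(x_0)$ gives at least $\int_0^ru^2du=r^3/3$. □

*Proof of Theorem 3.4.* Every $w\in\mathcal W$ is the difference of two continuous distribution functions on $[0,d+1]$, evaluated at $1,\dots,d$. To see this, accumulate the positive and the negative increments of $w$ separately, place the remaining mass in $[d,d+1]$, and interpolate linearly.

Let $(Y,Y')$ be $t$-admissible, with operator $P$ and identity map $\iota$. The map $\iota+t(\iota-P\iota)$ takes values in $2\mathcal W$. So it equals $2(G^+-G^-)$ on $\{1,\dots,d\}$, where $G^+$ and $G^-$ assign a distribution function to each state. Applying $Q_t$ gives
$$\iota=2(Q_tG^+-Q_tG^-).$$

Let $G$ be either of $G^\pm$, and put $H=Q_tG$. Its values $H_y$ are again continuous distribution functions. By (1), $PH-H=(H-G)/t$. Lemma A.6 and exchangeability yield
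$$\tfrac13\mathbb E\|H_Y-H_{Y'}\|_\infty^3\le2\,\mathbb E\int H_Y^2\,d(H_{Y'}-H_Y)=\frac2t\,\mathbb E\int H_Y^2\,d(H_Y-G_Y)\le\frac2{3t}.$$
Therefore $\mathbb E\|Y-Y'\|_\infty\le4(2/t)^{1/3}\le6t^{-1/3}$. The risk bound follows from Theorem 3.1 with $t=\min\{n,\lceil\alpha^{-3/4}\rceil\}$.

For the regret, we use the standard binary search argument. Draw $\theta$ uniformly from $\{1,\dots,2^t\}$, and let $w^\theta_i=\mathbb 1[i\ge\theta]$, so that $w^\theta\in\mathcal W$. In round $s$, choose the coordinate $i_s$ that halves the remaining candidates for $\theta$. Play the gain $w\mapsto(2w^\theta_{i_s}-1)\,w_{i_s}$. Its sign is uniform given the past, so every online learner has expected gain $0$. The comparator $w^\theta$ has expected gain $t/2$. Hence $\mathfrak V_t\ge1/2$. □
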